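# Gaussian RBF Kernels on Metric Spaces and Riemannian Manifolds: Direct Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main theorem of Jayasumana, Hartley, Salzmann, Li and Harandi: the Gaussian radial basis function (RBF) kernel of a metric space is positive definite for every bandwidth exactly when the space embeds isometrically in an inner product space. Each implication rests on one identity, and no result about kernels is quoted. We then shorten the proof that a complete Riemannian manifold with this property is Euclidean. Finally, we show by a separate argument that, on such manifolds, positive definiteness for a single bandwidth already forces this conclusion.

## 1 Introduction

Covariance descriptors, diffusion tensors and linear subspaces are examples of data that carry a natural distance $d$ but no natural linear structure. To use kernel methods on such data, one would like the Gaussian RBF

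$$k_\gamma(x,y)=\exp(-\gamma\,d^2(x,y)),\qquad \gamma>0,$$

to be positive definite.

The main theorem of Jayasumana et al. [1, Theorem 6.1], which for separable spaces goes back to Schoenberg [2], determines when this holds for all $\gamma$. Its proof in [1] is brief because it quotes two theorems on negative definite kernels from [3], and these contain the difficulty.

In this paper, we prove the theorem at full strength from the definition of positive definiteness. One implication is the parallelogram law under an integral sign. The other is a derivative at $\gamma=0$ followed by a quotient. We need no Schur product theorem, power series, Fourier transform, reproducing kernel Hilbert space or completion.

We then turn to complete Riemannian manifolds. A scaling property of the exponential map gives a short proof of [1, Theorem 6.2]. The same property lets us replace "for all $\gamma$" by "for some $\gamma$" in that theorem.

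## 2 Related Work

Schoenberg's argument, as presented in [4, Theorem 2.4], uses the Fourier transform of the Gaussian in one direction. In the other, it uses a Gram matrix criterion for finite sets and a passage from finite sets to separable spaces. The textbook proofs [3, Chapter 3], [5, Appendix C] instead expand $\exp(2\gamma\langle x,y\rangle)$ in a series and show that each term is positive definite. A recent account [6, Section 9] follows the same route.

Both ingredients of our proof are classical. The representation of a Gaussian kernel as an $L^2$ inner product of translated Gaussians appears in [7, Section 4.2] and [8, Section 4.4]. The form on zero-sum functions is that of [5, Theorem C.2.3], and letting $\gamma\to0$ is Schoenberg's idea. Our contribution to this theorem is only to join them so that the intermediate results disappear. The resulting proof needs fewer tools than any complete proof we have found in print. It contains no new identity, however, and we do not claim that it improves on what a specialist could assemble from these sources.

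The manifold theorem was proved both in [1] and by Feragen et al. [9]. Both proofs observe that the embedding maps geodesics to lines, and so does ours. From there, [1] shows that the image is convex and then affine, while [9] uses curvature comparison and the classification of flat manifolds. In contrast, we show directly that the exponential map is an isometry.

Whether some individual bandwidth can work on a non-Euclidean manifold is recorded as an open problem in [13]; see also [10]. Negative answers are known for spaces containing an isometric circle [11], closed manifolds that are not simply connected [12], compact symmetric spaces and many noncompact ones [13]. In the arXiv version of [13], the hyperbolic plane is treated numerically. We have not found the general statement, Theorem 4.5 below, in the literature. Its proof borrows the monomial expansion of the Gaussian [8, Section 4.4]. It also uses analytic continuation and growth estimates in the manner of the theory of analytic characteristic functions [14].

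## 3 Kernels and Manifolds

Inner product spaces are real. This loses nothing, since the real part of a complex inner product defines the same norm.

**Definition 3.1.** A symmetric function $k:M\times M\to\mathbb R$ is **positive definite** if $\sum_{i,j=1}^m c_ic_j\,k(x_i,x_j)\ge0$ for all $m\in\mathbb N$, $x_1,\dots,x_m\in M$ and $c_1,\dots,c_m\in\mathbb R$.

This definition is all that the main theorem requires. For the results on manifolds, $\mathcal M$ denotes a smooth, connected, complete Riemannian manifold without boundary, and $d$ its geodesic distance. We use three standard facts [15, Chapters 6 and 10].

- **(R1)** Geodesics are defined on all of $\mathbb R$ and are locally minimizing. Each exponential map $\exp_p:T_p\mathcal M\to\mathcal M$ is surjective.
- **(R2)** If $\alpha,\beta$ are smooth curves with $\alpha(0)=\beta(0)$, then $d(\alpha(t),\beta(t))/t\to\|\alpha'(0)-\beta'(0)\|$ as $t\to0^+$.
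- **(R3)** If every geodesic from $y$ minimizes for all time, then $d^2(\cdot,y)$ is smooth on $\mathcal M$ and its gradient has norm $2d(\cdot,y)$.

Section 4.3 uses two further classical results.

- **(K)** Every positive definite kernel has the form $k(x,y)=\langle\phi(x),\phi(y)\rangle$ for a map $\phi$ into a Hilbert space [16].
- **(C)** An entire function $G$ satisfying $\operatorname{Re}G(\zeta)\le A|\zeta|^2$ on $\mathbb C$, for a constant $A$, is a polynomial of degree at most two. This follows from the Borel–Carathéodory inequality [17, Section 5.5].

## 4 Kernels on Manifolds

In this section, we first prove the main theorem for arbitrary metric spaces. We then specialize to geodesic distances and to the two manifolds studied in [1].

### 4.1 The Gaussian RBF Kernel on Metric Spaces

**Theorem 4.1** ([1, Theorem 6.1]). *For a nonempty metric space $(M,d)$, the following are equivalent.*

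*(i) The kernel $k_\gamma$ is positive definite for every $\gamma>0$.*

*(ii) There are an inner product space $\mathcal V$ and a map $\psi:M\to\mathcal V$ with $\|\psi(x)-\psi(y)\|=d(x,y)$ for all $x,y\in M$.*

*Proof.* (ii) ⇒ (i). Fix $\gamma>0$, points $x_1,\dots,x_m$ and reals $c_1,\dots,c_m$. The vectors $v_i=\psi(x_i)$ span a finite-dimensional space, so we may regard them as points of some $\mathbb R^n$. The parallelogram law reads $2\|z-v_i\|^2+2\|z-v_j\|^2=d^2(x_i,x_j)+\|2z-v_i-v_j\|^2$. Hence

$$0\le\int_{\mathbb R^n}\Big(\sum_i c_i\,e^{-2\gamma\|z-v_i\|^2}\Big)^2dz=\sum_{i,j}c_ic_j\,k_\gamma(x_i,x_j)\int_{\mathbb R^n}e^{-\gamma\|2z-v_i-v_j\|^2}dz.\tag{1}$$

The last integral is finite and positive and, by translation, does not depend on $i,j$. Dividing by it gives (i).

(i) ⇒ (ii). Let $W$ be the space of finitely supported functions $a:M\to\mathbb R$ with $\sum_xa(x)=0$. Define a symmetric bilinear form on $W$ by

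$$B(a,b):=-\frac12\sum_{x,y}a(x)b(y)\,d^2(x,y)=\lim_{\gamma\to0^+}\frac1{2\gamma}\sum_{x,y}a(x)b(y)\,k_\gamma(x,y).\tag{2}$$

The equality holds because $(k_\gamma-1)/\gamma\to-d^2$ and $\sum_{x,y}a(x)b(y)=0$. By (i), $B(a,a)\ge0$ for all $a$.

If $B(b,b)=0$, then $B(a,a)+2tB(a,b)=B(a+tb,a+tb)\ge0$ for all real $t$, so $B(a,b)=0$ for every $a$. Thus $B$ induces an inner product on $\mathcal V=W/\{b:B(\cdot,b)=0\}$.

Fix $o\in M$ and let $\psi(x)$ be the class of $\delta_x-\delta_o$, where $\delta_x$ is the indicator function of $\{x\}$. Then

$$\|\psi(x)-\psi(y)\|^2=B(\delta_x-\delta_y,\delta_x-\delta_y)=d^2(x,y).\qquad\blacksquare$$

Note that $M$ need not be separable, and that (2) only requires (i) along a sequence $\gamma\to0^+$. Table 1 compares the tools used with those of earlier proofs.

| Proof | (ii) ⇒ (i) | (i) ⇒ (ii) |
|---|---|---|
| [2], as in [4] | Fourier transform of the Gaussian | Limit in $\gamma$; Gram criterion; passage from finite to separable spaces |
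| [1], with the results it quotes from [3] | Negative definiteness of squared norms; base-point kernel; Schur product theorem; exponential series | Limit in $\gamma$; base-point kernel; its reproducing kernel Hilbert space |
| [5], [6] | Schur products or tensor powers; exponential series | Limit in $\gamma$; quotient; completion |
| **Theorem 4.1** | **Identity (1)** | **Identity (2); quotient** |

**Table 1. Ingredients of different proofs of the main theorem.**

### 4.2 Geodesic Distances and the Gaussian RBF

We begin with a criterion for a manifold to be Euclidean.

**Lemma 4.2.** *Let $p\in\mathcal M$, and suppose that*

$$d(\exp_p tu,\exp_p tv)=t\,d(\exp_pu,\exp_pv)\qquad\text{for all }u,v\in T_p\mathcal M,\ t>0.\tag{3}$$

*Then $\exp_p$ is a Riemannian isometry from the Euclidean space $T_p\mathcal M$ onto $\mathcal M$.*

*Proof.* Divide (3) by $t$ and let $t\to0^+$. By (R2), $d(\exp_pu,\exp_pv)=\|u-v\|$, so $\exp_p$ is bijective by (R1). Applying (R2) to $t\mapsto\exp_p(u+tw)$ and the constant curve at $\exp_p u$ shows that the differential of $\exp_p$ at $u$ preserves norms. A bijective local isometry is an isometry. $\blacksquare$

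**Theorem 4.3** ([1, Theorem 6.2]). *The kernel $k_\gamma$ on $\mathcal M$ is positive definite for every $\gamma>0$ if and only if $\mathcal M$ is isometric, as a Riemannian manifold, to a Euclidean space.*

*Proof.* Euclidean spaces satisfy Theorem 4.1(ii). Conversely, take $\psi$ from Theorem 4.1, translated so that $\psi(p)=0$. On short intervals, the curve $t\mapsto\psi(\exp_ptu)$ multiplies distances by $\|u\|$. By the equality case of the triangle inequality in $\mathcal V$, it is affine on each such interval, and hence on $\mathbb R$. Therefore $\psi(\exp_ptu)=t\,\psi(\exp_pu)$, which gives (3). $\blacksquare$

### 4.3 Kernels with a Single Bandwidth

One bandwidth does not suffice in Theorem 4.1. Indeed, on any finite metric space the kernel matrix tends to the identity as $\gamma\to\infty$. On manifolds, we can exploit the fact that $k_\gamma$ restricts to a Euclidean Gaussian on every short geodesic segment.

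**Lemma 4.4.** *Suppose that $e^{-d^2(x,y)/2}=\langle\phi(x),\phi(y)\rangle$ for a map $\phi$ from $\mathcal M$ to a Hilbert space $\mathcal H$. Let $c:\mathbb R\to\mathcal M$ be a unit-speed geodesic. Then $\phi\circ c$ is differentiable. Moreover, for each $h\in\mathcal H$, the function $t\mapsto\langle h,\phi(c(t))\rangle$ extends to an entire function of $\zeta\in\mathbb C$ whose modulus is at most $\|h\|e^{|\zeta|^2}$.*

*Proof.* The differentiable curve $E(t)=e^{-t^2/2}\big(t^m/\sqrt{m!}\big)_{m\ge0}$ in $\ell^2$ satisfies $\langle E(s),E(t)\rangle=e^{-(s-t)^2/2}$.

Let $I$ be an open interval on which $c$ minimizes. The families $E(t)$ and $\phi(c(t))$, $t\in I$, have the same inner products. Hence $E(t)\mapsto\phi(c(t))$ extends to a linear isometry on the closed span of $E(I)$. Extending it by zero on the orthogonal complement gives $T:\ell^2\to\mathcal H$ with $\|T\|\le1$ and $\phi\circ c=T\circ E$ on $I$. This proves differentiability.

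With $(a_m)=T^*h$, we have

$$\langle h,\phi(c(t))\rangle=e^{-t^2/2}\sum_{m\ge0}\frac{a_m\,t^m}{\sqrt{m!}}\qquad(t\in I).$$

Since $\sum a_m^2\le\|h\|^2$, the Cauchy–Schwarz inequality shows that the right side is entire and obeys the stated bound. The entire functions obtained from overlapping intervals coincide by the identity theorem. These intervals cover the connected set $\mathbb R$, so one entire function serves for all of them. $\blacksquare$

**Theorem 4.5.** *If $k_\gamma$ is positive definite on $\mathcal M$ for some $\gamma>0$, then $\mathcal M$ is isometric, as a Riemannian manifold, to a Euclidean space.*

*Proof.* Rescale the Riemannian metric so that $\gamma=1/2$, write $k=k_{1/2}$, and take $\phi$ from (K).

*Step 1: all geodesics minimize.* Let $c$ be a unit-speed geodesic. By Lemma 4.4, $t\mapsto k(c(0),c(t))$ extends to an entire function. It equals $e^{-t^2/2}$ near $0$, and hence everywhere. Thus $d(c(0),c(t))=|t|$, and (R3) applies at every point.

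*Step 2: squared distances are quadratic along geodesics.* Fix $z\in\mathcal M$ and a unit-speed geodesic $c$, and put $D(t)=d^2(z,c(t))$. Let $\sigma_1,\dots,\sigma_n$ be geodesics starting at $z$ whose initial velocities form an orthonormal basis of $T_z\mathcal M$. Put $h_j=(\phi\circ\sigma_j)'(0)$. By Lemma 4.4, the functions

$$F(t)=\langle\phi(z),\phi(c(t))\rangle=e^{-D(t)/2},\qquad F_j(t)=\langle h_j,\phi(c(t))\rangle$$

extend to entire functions.

For real $t$, the numbers $F_j(t)$ are the components of the gradient of $k(\cdot,c(t))$ at $z$. By (R3), this gradient has norm $F(t)\,d(z,c(t))$. Consequently, the meromorphic function

$$R=\frac{F_1^2+\dots+F_n^2}{F^2}$$

equals $D$ on $\mathbb R$. It follows that $F'/F=-R'/2$ on $\mathbb R$, and hence as meromorphic functions on $\mathbb C$.

The derivative of a meromorphic function has residue zero at every point, whereas $F'/F$ has a nonzero residue at each zero of $F$. So $F$ has no zeros, $R$ is entire, and $F=e^{-R/2}$ on $\mathbb C$. Since $\|\phi(z)\|=1$, Lemma 4.4 gives

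$$-\operatorname{Re}R(\zeta)=2\log|F(\zeta)|\le2|\zeta|^2.$$

By (C), $D$ is a polynomial of degree at most two.

*Step 3: scaling.* Fix $p\in\mathcal M$ and $u,v\in T_p\mathcal M$, and put $P(s,t)=d^2(\exp_psu,\exp_ptv)$. By Step 2, $P$ is a polynomial of degree at most two in either variable when the other is fixed. Lagrange interpolation at $s=-1,0,1$ shows that $P$ is a polynomial in $(s,t)$.

The triangle inequality through $p$ gives $0\le P(t,t)\le t^2(\|u\|+\|v\|)^2$ for all real $t$. A polynomial obeying these bounds is a multiple of $t^2$, so $P(t,t)=t^2P(1,1)$. This is (3), and Lemma 4.2 applies. $\blacksquare$

### 4.4 Kernels on $\operatorname{Sym}^+_q$ and $\mathcal G^r_n$

We close with the manifold $\operatorname{Sym}^+_q$ of $q\times q$ symmetric positive definite matrices and the Grassmann manifold $\mathcal G^r_n$, $0<r<n$. The first corollary recovers the two kernels of [1].

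**Corollary 4.6** (Theorem 4.1). *The Gaussian kernels of the log-Euclidean distance $\|\log S_1-\log S_2\|_F$ on $\operatorname{Sym}^+_q$ and of the projection distance $2^{-1/2}\|Y_1Y_1^T-Y_2Y_2^T\|_F$ on $\mathcal G^r_n$ are positive definite for every $\gamma>0$. Here $Y_1,Y_2$ have orthonormal columns.*

*Proof.* Take $\psi(S)=\log S$ and $\psi(\operatorname{span}Y)=2^{-1/2}YY^T$, with the Frobenius inner product. $\blacksquare$

The second includes the affine-invariant distance, for which [1] left individual bandwidths undecided.

**Corollary 4.7** (Theorem 4.5). *The geodesic Gaussian kernel is positive definite for no $\gamma>0$ on $\operatorname{Sym}^+_q$, $q\ge2$, with the affine-invariant metric. The same holds on every closed connected Riemannian manifold of positive dimension, and in particular on $\mathcal G^r_n$.*

*Proof.* All these manifolds are complete. The first is not flat, since the unit-determinant $2\times2$ matrices, padded with an identity block, form a totally geodesic surface of negative curvature. The others are compact, so they are not Euclidean either. $\blacksquare$

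## 5 Conclusion

In this paper, we have derived the main theorem of [1] from the two identities (1) and (2), without the theory of negative definite kernels. We have then reduced its Riemannian counterpart to a scaling property of the exponential map. That reduction also shows that, on a complete Riemannian manifold, the geodesic Gaussian kernel is positive definite either for every bandwidth or for none.
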